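\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}

\title{\LARGE \bf
A Short Proof of Exponential Coverage on \\
Bounded Convex Domains by Diffusive Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the coverage theorem of Elamvazhuthi,
Adams, and Berman. The theorem concerns a swarm in a bounded convex
domain whose diffusivity is inversely proportional to a measurable scalar
field, bounded above and away from zero. It states that, from any
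square-integrable initial condition, the swarm density converges
exponentially in a weighted $L^2$ norm to a multiple of the field. We
carry out the existence proof on the functions of zero mass, where one
application of the Lumer--Phillips theorem yields both the semigroup and
its decay. The required Poincar\'e inequality is derived from the
definition of the weak derivative, by sliding a test function across the
domain. The stability argument needs no compact embedding, no spectral
theory, and no computation along trajectories. Its tools are classical,
and it gives the prefactor one and an explicit, though not sharp, rate.
\end{abstract}

\section{INTRODUCTION}

Robots that can neither communicate nor localize themselves can still
spread out in proportion to a scalar field. Each one moves at random and
slows down where its reading of the field is high. Elamvazhuthi, Adams,
and Berman \cite{EAB} analyzed this strategy on bounded convex domains,
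for fields bounded above and away from zero. Their main result
\cite[Theorem IV.4]{EAB} is that any square-integrable swarm density
approaches its target exponentially fast. They first construct the
semigroup of the governing partial differential equation (PDE). They then
show that its generator has compact resolvent, and that the semigroup is
analytic, immediately compact, and mass-preserving. Finally, they identify
the kernel of the generator and invoke the spectral theory of eventually
compact semigroups.

The simplest alternative that we know is the standard energy method. It
has been applied to closely related swarm models by Zheng, Han, and Lin
\cite[Theorem 2]{ZHL} and by Emerick, Chhatoi, and Bamieh
\cite[Proposition 9]{ECB}. Written out for the model of \cite{EAB}, it has
five steps: (i) construct the solution; (ii) prove that it conserves mass;
(iii) differentiate the squared error along it, using time regularity or
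an approximation of the initial condition; (iv) prove a Poincar\'e
inequality in the weighted norm; and (v) integrate the resulting
differential inequality. The difficulty lies in the Poincar\'e inequality,
which those works quote. It is usually proved by compactness or, on convex
domains, by approximating with smooth functions, integrating along
segments, splitting each segment in half, and bounding a Jacobian; see
\cite[Lemma 3.1]{Hu} for a recent account of the latter argument.

Our proof keeps only steps (i) and (iv). The generation theorem that
constructs the semigroup also bounds its norm. If the theorem is applied
on the subspace of zero mass, this bound is the desired estimate, so
steps (ii), (iii), and (v) drop out. In step (iv), we translate a test
function by a fixed vector. Translations preserve the $L^2$ norm, so there
is no Jacobian and no splitting, and the density never has to be smoothed.

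We claim no novelty for the separate ingredients. Averaging over pairs of
points goes back to Poincar\'e \cite{Poincare}. The translation estimate
is a form of a textbook property of Sobolev functions
\cite[Proposition 9.3]{Brezis}, and averaging over translations is
familiar from discrete Poincar\'e inequalities for finite volume schemes
\cite{EGH}. Restricting and shifting a generator are standard operations
\cite{EN}. The contribution is their arrangement into a complete proof
that avoids the machinery of \cite{EAB}. Its advantage over the energy
method is that it takes fewer steps; the underlying inequality is the
same.

\section{PROBLEM FORMULATION}

Throughout, $\Omega\subset\mathbb{R}^n$ is a nonempty, bounded, convex,
open set with volume $|\Omega|$. Its boundary is then Lipschitz, and we
denote the outward normal by $\bn$. The diffusivity $w$ is any measurable
function such that
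\begin{equation}\label{eq:w}
0<a\le w\le b<\infty \quad\text{a.e. on }\Omega
\end{equation}
for some constants $a$ and $b$. These are the hypotheses of \cite{EAB}.
The density $y$ of the swarm is modeled by
\begin{equation}\label{eq:pde}
\begin{aligned}
\partial_t y&=\Delta(wy) &&\text{in }\Omega\times(0,\infty),\\
\bn\cdot\nabla(wy)&=0 &&\text{on }\partial\Omega\times(0,\infty),\\
y(\cdot,0)&=y_0 &&\text{in }\Omega.
\end{aligned}
\end{equation}
To cover a field $F$, the agents use $w=\kappa^2/F$ with a gain
$\kappa>0$, so that the multiples of $1/w$ are the multiples of $F$. Like
the theorem in \cite{EAB}, our result concerns this PDE model.

Let $L^2_w(\Omega)$ be the real space $L^2(\Omega)$ with inner product
$(f,g)_w=\int_\Omega fgw$ and norm $\|\cdot\|_{2w}$. We write
$\|\cdot\|_2$ for the unweighted norm. The operator associated with
\eqref{eq:pde} is $Af=\Delta(wf)$, with domain
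\[
\mathcal{D}(A)=\{f: wf\in H^2(\Omega),\
\bn\cdot\nabla(wf)=0\text{ on }\partial\Omega\},
\]
where boundary values are traces.

\begin{problem}\label{prob}
Show that $A$ generates a strongly continuous semigroup $\mathbb{T}$ on
$L^2_w(\Omega)$, and that there exist $M\ge1$ and $\omega>0$ with the
following property. For each nonzero $y_0\ge0$ in $L^2_w(\Omega)$, there
is a $c>0$ such that, for all $t\ge0$,
\[
\|\mathbb{T}(t)y_0-c/w\|_{2w}\le Me^{-\omega t}\|y_0-c/w\|_{2w}.
\]
\end{problem}

The estimate is \cite[Theorem IV.4]{EAB}. We include the existence of the
semigroup in the problem so that no result of \cite{EAB} is assumed.

\section{PRELIMINARIES}

Besides the Riesz representation theorem, we quote two standard results.
The first is the Lumer--Phillips theorem
\cite[Chapter II, Corollary 3.20]{EN}, applied to $B+\omega I$; see also
\cite[Chapter 7]{Brezis} for real Hilbert spaces.

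\begin{proposition}\label{prop:LP}
Let $B:\mathcal{D}(B)\subset Z\to Z$ be a linear operator on a Hilbert
space $Z$, and let $\omega\ge0$. Suppose that $I-B$ is surjective and that
$(Bf,f)\le-\omega\|f\|^2$ for all $f\in\mathcal{D}(B)$. Then $B$ is
densely defined and generates a strongly continuous semigroup $\mathbb{S}$
with $\|\mathbb{S}(t)\|\le e^{-\omega t}$ for all $t\ge0$.
\end{proposition}

The second restates the definition of $A$ in weak form.

\begin{proposition}\label{prop:weak}
Let $f,g\in L^2(\Omega)$. Then $f\in\mathcal{D}(A)$ and $Af=g$ if and only
if $u=wf$ belongs to $H^1(\Omega)$ and
\begin{equation}\label{eq:weak}
\int_\Omega gv=-\int_\Omega\nabla u\cdot\nabla v
\qquad\forall v\in H^1(\Omega).
\end{equation}
\end{proposition}

In terms of $u$, this is a statement about the ordinary Laplacian. The
``only if'' part is Green's formula. The ``if'' part is the $H^2$
regularity of weak solutions of the Neumann problem on a bounded convex
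domain \cite[Theorem 3.2.1.3]{Grisvard}, applied to $u-\Delta u=u-g$. It
serves only to match the domain $\mathcal{D}(A)$ chosen in \cite{EAB}
(see Remark~\ref{rem:reg}).

Finally, we define the subspace of zero mass and the rate,
\begin{equation}\label{eq:omega}
\begin{gathered}
Z=\Big\{f\in L^2_w(\Omega):\int_\Omega f=0\Big\},\\
\omega=\frac{a|\Omega|}{K},\qquad
K=\int_{\Omega-\Omega}|\bh|^2\,d\bh .
\end{gathered}
\end{equation}
The set $\Omega-\Omega=\{\bx-\bz:\bx,\bz\in\Omega\}$ is bounded and open,
so $0<K<\infty$. Since $(f,1/w)_w=\int_\Omega f$, the space $Z$ is the
orthogonal complement of $1/w$ in $L^2_w(\Omega)$.

\section{ANALYSIS}

\subsection{Coverage}

We solve Problem~\ref{prob} in Theorem~\ref{thm:main}. One lemma is needed
beforehand.

\begin{lemma}\label{lem:gap}
If $f\in Z$ and $u=wf\in H^1(\Omega)$, then
$\omega\|f\|_{2w}^2\le\|\nabla u\|_2^2$.
\end{lemma}

\begin{proof}
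Fix $\bh\in\Omega-\Omega$, let
$\Omega_{\bh}=\{\bz\in\Omega:\bz+\bh\in\Omega\}$, and let
$\phi\in C_c^\infty(\Omega_{\bh})$. By convexity,
$\phi_s=\phi(\cdot-s\bh)$ belongs to $C_c^\infty(\Omega)$ for
$0\le s\le1$. The definition of the weak derivative gives
\[
\frac{d}{ds}\int_\Omega u\phi_s
=\int_\Omega\phi_s\,\bh\cdot\nabla u
\le|\bh|\,\|\nabla u\|_2\|\phi\|_2 .
\]
The integral of the left side over $s\in[0,1]$ is
$\int_{\Omega_{\bh}}(u(\cdot+\bh)-u)\phi$. As the functions $\phi$ are
dense in $L^2(\Omega_{\bh})$,
\begin{equation}\label{eq:shift}
\int_{\Omega_{\bh}}|u(\bz+\bh)-u(\bz)|^2\,d\bz
\le|\bh|^2\|\nabla u\|_2^2 .
\end{equation}
Since $f$ is orthogonal to $1/w$ and $w\ge a$, every $k\in\mathbb{R}$
satisfies
\begin{equation}\label{eq:pyth}
a\|f\|_{2w}^2\le a\|f-k/w\|_{2w}^2\le\int_\Omega|u(\bx)-k|^2\,d\bx .
\end{equation}
Take $k=u(\bz)$, integrate over $\bz\in\Omega$, and write $\bx=\bz+\bh$.
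By \eqref{eq:shift},
\begin{align*}
a|\Omega|\,\|f\|_{2w}^2
&\le\int_{\Omega-\Omega}\int_{\Omega_{\bh}}
|u(\bz+\bh)-u(\bz)|^2\,d\bz\,d\bh\\
&\le K\|\nabla u\|_2^2 . \qedhere
\end{align*}
\end{proof}

Existence and exponential stability now follow together.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a nonempty, bounded, convex, open set, let $w$ be
measurable and satisfy \eqref{eq:w}, and let $\omega$ be given by
\eqref{eq:omega}. Then $A$ generates a strongly continuous semigroup
$\mathbb{T}$ on $L^2_w(\Omega)$. For all $y_0\in L^2_w(\Omega)$ and
$t\ge0$,
\begin{equation}\label{eq:main}
\|\mathbb{T}(t)y_0-c/w\|_{2w}\le e^{-\omega t}\|y_0-c/w\|_{2w},
\end{equation}
where $c=\int_\Omega y_0\big/\int_\Omega w^{-1}$. In particular, $c>0$ if
$y_0$ is nonnegative and nonzero.
\end{theorem}

\begin{proof}
We have $A(1/w)=0$, and $v=1$ in \eqref{eq:weak} shows that $A$ takes its
values in $Z$. Hence $A=0\oplus B$ on
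$L^2_w(\Omega)=\operatorname{span}\{1/w\}\oplus Z$, where $B$ is the
restriction of $A$ to $\mathcal{D}(A)\cap Z$. For $f\in\mathcal{D}(B)$,
the choice $v=wf$ in \eqref{eq:weak} and Lemma~\ref{lem:gap} give
\[
(Bf,f)_w=-\|\nabla(wf)\|_2^2\le-\omega\|f\|_{2w}^2 .
\]
Next, let $g\in Z$. The Riesz representation theorem provides
$u\in H^1(\Omega)$ such that
\[
\int_\Omega\Big(\frac{uv}{w}+\nabla u\cdot\nabla v\Big)=\int_\Omega gv
\qquad\forall v\in H^1(\Omega),
\]
because by \eqref{eq:w} the left side is an equivalent inner product on
$H^1(\Omega)$. By Proposition~\ref{prop:weak}, $f=u/w$ lies in
$\mathcal{D}(A)$ and $Af=f-g$. Then $f=g+Af\in Z$, so $I-B$ is surjective.

By Proposition~\ref{prop:LP}, $B$ generates a semigroup $\mathbb{S}$ on
$Z$ with $\|\mathbb{S}(t)\|\le e^{-\omega t}$. Therefore $A$ generates
$\mathbb{T}(t)=I\oplus\mathbb{S}(t)$. The choice of $c$ puts $y_0-c/w$ in
$Z$, so $\mathbb{T}(t)y_0-c/w=\mathbb{S}(t)(y_0-c/w)$, and \eqref{eq:main}
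follows.
\end{proof}

Thus Problem~\ref{prob} is solved with $M=1$, and the estimate holds for
initial conditions of either sign.

\begin{remark}\label{rem:reg}
Elliptic regularity contributes nothing to the decay. Let $\tilde A$ be
the operator defined by the weak form \eqref{eq:weak}. The proof above
establishes the theorem for $\tilde A$ without
Proposition~\ref{prop:weak}. By Green's formula, $\tilde A$ extends $A$.
Suppose, as the statement of \cite[Theorem IV.4]{EAB} does, that $A$ is a
generator. For large $\lambda$, the operator $\lambda I-A$ is then
surjective and its extension $\lambda I-\tilde A$ is injective, which
forces $A=\tilde A$. The regularity theorem is therefore needed only to
confirm that the $H^2$ domain is large enough for $A$ to be a generator.
\end{remark}

\begin{remark}
The rate \eqref{eq:omega} is not sharp and deteriorates as $n$ grows. The
deeper Payne--Weinberger inequality \cite{PW,Bebendorf} states that
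$\|u-\bar u\|_2\le(\ell/\pi)\|\nabla u\|_2$ for $u\in H^1(\Omega)$, where
$\bar u$ is the mean of $u$ and $\ell$ is the diameter of the convex set
$\Omega$. Taking $k=\bar u$ in \eqref{eq:pyth} then gives the lemma, and
hence the theorem, with the rate $a\pi^2/\ell^2$.
\end{remark}

\subsection{Field Estimation}

The estimation scheme of \cite[Section IV-B]{EAB} begins by running the
coverage law until a time $T_1$ that is fixed in advance. We do not
revisit the reconstruction step of that scheme, but the explicit rate
shows how to choose $T_1$ when bounds
$0<F_{\min}\le F\le F_{\max}$ on the field are known.

Take $w=\kappa^2/F$, $a=\kappa^2/F_{\max}$, and $b=\kappa^2/F_{\min}$, and
let $y_0\in L^2(\Omega)$ be a probability density. Then
$c/w=F/\int_\Omega F$, and $\|y_0-c/w\|_{2w}\le\|y_0\|_{2w}$ by
orthogonality. From \eqref{eq:w} and \eqref{eq:main},
\[
\Big\|\mathbb{T}(T_1)y_0-\frac{F}{\int_\Omega F}\Big\|_2
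\le\sqrt{\frac{F_{\max}}{F_{\min}}}\;e^{-\omega T_1}\|y_0\|_2 ,
\]
with $\omega=\kappa^2|\Omega|/(KF_{\max})$. On the unit square, for
example, $K=8/3$ and $\omega=3\kappa^2/(8F_{\max})$.

\section{CONCLUSIONS}

We have proved the coverage theorem of \cite{EAB} under its original
hypotheses: a bounded convex domain, a measurable diffusivity bounded
above and away from zero, and a square-integrable initial density. Once a
translation estimate has been averaged over the domain, the construction
of the semigroup on the functions of zero mass also proves its exponential
decay. The resulting bound has prefactor one, and its rate depends only on
the domain and the lower bound on the diffusivity.

\end{document}
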